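# The Price of an Unknown Initial State in Bayesian Quickest Change Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shiryaev's change detection problem is studied for independent observations whose initial and final distributions are unknown members of a known finite set. The change time is geometric with parameter $\rho\le 1/2$, every member of the set is a possible initial state, and all Kullback–Leibler divergences are finite. Four results are proved. (i) As the false alarm probability $\alpha$ tends to zero, the minimal average delay has an explicit first-order form, uniformly in $\rho$. When $\rho\log(1/\alpha)\to0$ it is $K_0\log(1/\rho)+\frac12K_1\log^2(1/\alpha)$, whereas a known initial state gives a delay of $O(\log(1/(\alpha\rho)))$. (ii) A test that knows none of the distributions attains the same first-order delay. (iii) With false alarm cost $\lambda$, a recursive test with a falling boundary is within $O(\rho\log^3(\lambda/\rho))$ of the minimal Bayes risk. The excess risk due to the unknown initial state is identified up to a term that vanishes when, for example, $\rho\to0$ and $\lambda$ is a positive power of $1/\rho$. (iv) Thresholding the posterior probability of change can fail. If $\alpha\to0$ and $\log(1/\rho)/\log(1/\alpha)\to\theta\in[0,\infty]$, the best threshold is slower than the optimal test by the limiting factor $(1+\theta)^2$.

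## I. Introduction

Let $X_0,X_1,\dots$ be observed one at a time. They are independent, and at an unobserved time $\nu$ their probability density function (PDF) switches from one of $D$ known PDFs to another. The observer is told neither the initial nor the final state, and must raise an alarm soon after $\nu$ but rarely before it.

Falt and Blostein [1] posed this problem, motivated by spectrum sensing, where a receiver does not know whether a channel is occupied when it starts listening. They sought a recursive Bayesian test whose performance approaches that of a detector that knows the initial state. Their test tracks a minimum-risk hypothesis instead of thresholding a statistic, and is analyzed for equal-energy PDFs. In their simulations its delay is close to that of CUSUM after a transient. This leaves open how much the unknown initial state must cost, which test is best, and whether anything is lost by using a threshold policy.

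When both states are known and $\nu$ is geometric, Shiryaev [2], [3] proved that it is optimal to stop when the posterior probability of change crosses a threshold. This rule remains first-order optimal as $\alpha\to0$ in broad classes of dependent models [4], [5]. Dayanik and Goulding [6] reduced detection in a general hidden Markov model to multidimensional optimal stopping. Dayanik and Yamazaki [7] proved asymptotic optimality of posterior thresholds in that model, with the hidden chain held fixed. In our setting, holding the chain fixed means holding $\rho$ fixed.

Unknown pre-change parameters were studied by Pollak and Siegmund [8] and Mei [9]. Lai and Xing [10] gave asymptotically optimal Bayesian and frequentist rules for exponential families with both parameters unknown. Saha and Ramdas [11] recently treated general classes containing both the initial and the final law. They obtained first-order optimal delays for late changes and showed that early changes cannot be detected reliably. We are not aware of work that determines what those early changes do to the Bayes risk.

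It is natural to expect that they do little, since they are rare when $\rho$ is small. We show that they can dominate. A change at time $m$ has probability about $\rho$. If $m$ is small, the data cannot establish that it occurred, and the observer must wait a time of order $1/\rho$. The two factors cancel, and summing over $m$ gives a term quadratic in $\log(1/\alpha)$.

We use Shiryaev's criterion, with linear delay cost and a geometric prior, in place of the exponential costs and equal priors of [1]. We consider detection only, not identification of the states. No equal-energy condition is needed.

Section II formulates the problem and describes a recursive test. Section III states the results, and Section IV evaluates them for a Gaussian example. The main proofs are in the Appendix.

## II. Bayes Formulation and a Recursive Test

### A. Model

Observations take values in a standard Borel space. The change time satisfies $P(\nu=m)=\rho(1-\rho)^{m-1}$ for $m\ge1$, where $0<\rho\le1/2$. The sample $X_i$ has PDF $f$ for $i<\nu$ and PDF $g$ for $i\ge\nu$. Write
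$$r=-\log(1-\rho),\qquad a=\log(1/\alpha),\qquad b=\log(1/\rho),\qquad h=a+b .$$
Then $P(\nu>n)=e^{-rn}$ and $\rho\le r\le2\rho$.

Let $P_f$ be the law of independent and identically distributed (IID) samples from $f$, and let $P_m^{f,g}$ be the law given $\nu=m$. A test is a possibly randomized stopping time $T\in\{0,1,\dots,\infty\}$. Its probability of false alarm and average detection delay are
$$\mathrm{PFA}_f(T)=P(T<\nu)=E_fe^{-rT},\qquad \mathrm{ADD}_{f,g}(T)=E(T-\nu)^+=\sum_{n}P(\nu\le n<T).\tag{1}$$

In the **$D$-state model** there are known PDFs $f_0,\dots,f_{D-1}$ with $0<D_{KL}(f_j\|f_k)<\infty$ for $j\ne k$. Independently of $\nu$, the pair $(f,g)$ equals $(f_j,f_k)$ with probability $w_{jk}$, where $w_{jj}=0$. We assume $p_j=\sum_kw_{jk}>0$ for every $j$.

We abbreviate $P_{f_k}$ to $P_k$. The symbols $\mathrm{PFA}_k$ and $\mathrm{ADD}_k$ are conditional on initial state $k$, and $\mathrm{PFA}$ and $\mathrm{ADD}$ are averaged over all pairs. Define
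$$\mathrm{ADD}^*(\alpha,\rho)=\inf\{\mathrm{ADD}(T):\mathrm{PFA}(T)\le\alpha\}.$$
For a false alarm cost $\lambda\ge e^2$, define
$$R(T)=\mathrm{ADD}(T)+\lambda\,\mathrm{PFA}(T),\qquad V=\inf_TR(T),\qquad \ell=\log(\lambda/\rho).$$
Positive constants $c,C$ depend only on the model unless otherwise indicated, and may change from line to line.

### B. Initial State Uncertainty

Let $L_j(n)=\prod_{i<n}f_j(X_i)$. The evidence that the sequence entered state $k$ from another state is measured by
$$Z_k(n)=\frac1{p_k}\sum_jw_{jk}\sum_{m=1}^n\frac{L_j(m)}{L_k(m)},\qquad Z_k=\lim_{n\to\infty}Z_k(n).\tag{2}$$
The limit is finite almost surely under $P_k$, by (11) below.

We will show that initial state uncertainty acts as a penalty on run length in the problem with known initial state. For $z\ge0$, let
$$R_k(S,z)=\mathrm{ADD}_k(S)+\lambda\,\mathrm{PFA}_k(S)+zr\,E_kS,\qquad W_k(z)=\inf_SR_k(S,z),\tag{3}$$
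with $0\cdot\infty=0$. Thus $V^\circ=\sum_kp_kW_k(0)$ is the minimal risk when the initial state is revealed.

Given initial state $k$, the posterior odds of a change to state $l\neq k$ obey
$$O_0^l=0,\qquad O_n^l=e^r\Big(O_{n-1}^l+\frac{\rho w_{kl}}{p_k}\Big)\frac{f_l(X_n)}{f_k(X_n)} .$$
Write $O_n=(O_n^l)_{l\ne k}$ and $|O_n|=\sum_lO_n^l$.

**Lemma 1.** *There is a closed convex set $\Gamma_k\subset[0,\infty)^{D}$ such that, for every $z\ge0$, the infimum $W_k(z)$ is attained by*
$$S^*_{k,z}=\min\{n:(O_n,ze^{rn})\in\Gamma_k\}.$$
*The set is stable under increasing any coordinate, and it contains every point whose last coordinate is at least $\lambda$.*

*Proof.* Put $x_n=ze^{rn}$. Since $P(\nu\le n<S\mid\text{initial state }k)=e^{-rn}E_k[|O_n|;S>n]$,
$$R_k(S,z)=E_k\Big[\lambda e^{-rS}+\sum_{n<S}e^{-rn}(|O_n|+rx_n)\Big].$$
This is a discounted stopping problem for the Markov chain $(O_n,x_n)$. Its value $u(o,x)$ from the starting point $(o,x)$ lies in $[0,\lambda]$. Iterating the dynamic programming equation shows that the first entrance into $\Gamma_k=\{u=\lambda\}$ is optimal [3].

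Truncating $S$ at $n$ adds at most $\lambda e^{-rn}$ to the cost. Hence $u$ is an infimum, over bounded $S$, of nondecreasing affine functions of $(o,x)$. It follows that $\Gamma_k$ is closed, convex and stable upwards. Finally, $\lambda e^{-s}+xs\ge\lambda$ for all $s\ge0$ when $x\ge\lambda$. ∎

For $D=2$ the rule compares Shiryaev's statistic with a boundary that is a nonincreasing function of $ze^{rn}$. The boundary is Shiryaev's threshold when $z=0$, and it reaches zero by the time $ze^{rn}\ge\lambda$.

A simpler rule keeps the known-state test and adds a deadline:
$$S^{\rm dl}_{k,z}=\min\big\{S^*_{k,0},\ \lceil r^{-1}\log^+(\lambda/z)\rceil\big\}.$$

### C. The Test

Let $\beta=\max_{j\ne k}\int\sqrt{f_jf_k}<1$, and put
$$M=\Big\lceil\frac{4\ell+\log D}{\log(1/\beta)}\Big\rceil,\qquad N=2M+\lceil2\ell/r\rceil .$$

1. Let $\kappa_1$ and $\kappa_2$ be the maximum likelihood states of the blocks $X_0,\dots,X_{M-1}$ and $X_M,\dots,X_{2M-1}$.
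2. For each $k$, apply $S^*_{k,z}$ with $z=Z_k(M)$ to $X_M,X_{M+1},\dots$, and call the resulting time $S^k$.
3. If $\kappa_1\ne\kappa_2$, stop at $2M$. Otherwise stop at $\min\{N,\max\{2M,M+S^{\kappa_1}\}\}$.

Call this test $T^*$, and let $T^{\rm dl}$ be the same test with $S^{\rm dl}$ in place of $S^*$. Both store $O(D^2)$ numbers and use $O(D^2)$ operations per sample, apart from checking membership in the precomputed sets $\Gamma_k$.

## III. Delay Bounds and Tradeoffs

### A. The Minimal Delay

For PDFs $f,g$, put $I=D_{KL}(g\|f)$ and $J=D_{KL}(f\|g)$. Define
$$F(a,J)=\frac1r\int_0^a\big(1-e^{-rx/J}\big)\,dx,\qquad \Delta(f,g)=\frac bI+F(a,J).\tag{4}$$

**Theorem 1.** *In both statements, $(f,g)$ is any fixed pair with $0<I,J<\infty$, and $o(1)$ tends to zero as $\alpha\to0$, uniformly in $\rho\in(0,1/2]$.*

*(i) Every test with $\mathrm{PFA}_f\le\alpha$ and $\mathrm{PFA}_g\le\alpha$ satisfies $\mathrm{ADD}_{f,g}\ge(1-o(1))\Delta(f,g)$.*

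*(ii) There is a test, depending only on $\alpha$ and $\rho$, whose false alarm probability is at most $\alpha$ under every initial distribution, and which satisfies $\mathrm{ADD}_{f,g}\le(1+o(1))\Delta(f,g)$ for each such pair.*

*Proof.* See Appendix B.

The converse applies even to an observer who knows both PDFs and lacks only their order. To first order, such an observer does no better than one who knows nothing about the distributions.

Define
$$K_0=\sum_{j\ne k}\frac{w_{jk}}{D_{KL}(f_k\|f_j)},\qquad K_1=\sum_{j\ne k}\frac{w_{jk}}{D_{KL}(f_j\|f_k)} .$$

**Corollary 1.** *In the $D$-state model, as $\alpha\to0$, uniformly in $\rho\in(0,1/2]$,*
$$\mathrm{ADD}^*(\alpha,\rho)\sim\sum_{j\ne k}w_{jk}\,\Delta(f_j,f_k).$$
*In particular,*
$$\mathrm{ADD}^*(\alpha,\rho)\sim\begin{cases}K_0\log\frac1\rho+\frac{K_1}2\log^2\frac1\alpha&\text{if }\rho a\to0,\\[2pt] a/r&\text{if }\rho a\to\infty.\end{cases}\tag{5}$$

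*Proof.* The upper bound is Theorem 1(ii). If $\mathrm{PFA}\le\alpha$, then $\mathrm{PFA}_j\le\alpha/\min_kp_k$ for every $j$, so Theorem 1(i) applies at that level. By (8) below, shifting $a$ by a constant changes $\Delta$ by a factor $1+o(1)$. Finally, (4) gives $F\sim a^2/(2J)$ when $\rho a\to0$, and $F\sim a/r$ with $b=o(F)$ when $\rho a\to\infty$. ∎

**Remark 1.** With a known initial state, CUSUM tests achieve a delay of at most $(1+o(1))K_0(a+b)$; see Lemma 3. The unknown initial state therefore changes the order of the delay when $\rho a\to0$ and $b=o(a^2)$. The new term involves the *reverse* divergence. When $\rho a\to\infty$, the minimal delay is attained to first order by ignoring the data and stopping at $\lceil a/r\rceil$.

### B. The Bayes Risk up to a Vanishing Term

Let
$$\psi(z)=\inf_{s\ge0}(\lambda e^{-s}+zs)=\min(z,\lambda)+z\log^+(\lambda/z),\qquad \Pi(\lambda)=\sum_kp_kE_k\psi(Z_k).$$
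The function $\Pi$ does not depend on $\rho$.

**Theorem 2.** *In the $D$-state model, the following hold for all $\lambda\ge e^2$ and $\rho\in(0,1/2]$.*

*(i) The test $T^*$ satisfies $R(T^*)\le V+C\rho\ell^3$, and*
$$\Big|V-\sum_kp_kE_kW_k(Z_k)\Big|\le C\rho\ell^3 .$$

*(ii) With $e_{\lambda,\rho}=C(\ell\lambda^{-1/3}+\rho\ell^3)$, the test $T^{\rm dl}$ satisfies $R(T^{\rm dl})\le V+e_{\lambda,\rho}$, and*
$$|V-V^\circ-\Pi(\lambda)|\le e_{\lambda,\rho}.$$

*Moreover, $\Pi(\lambda)\sim\frac12K_1\log^2\lambda$ as $\lambda\to\infty$.*

*Proof.* See Appendix C.

**Remark 2.** The error in (i) vanishes whenever $\rho\to0$ and $\rho\log^3\lambda\to0$. No test with false alarm probability at most that of $T^*$ can then improve on its delay by more than $o(1)$ samples. If also $\lambda/b^3\to\infty$, the error in (ii) vanishes. In that range, $\Pi(\lambda)$ is the exact price of the unknown initial state, and one data-dependent deadline is the only essential change to the known-state test.

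### C. Threshold Policies

The posterior odds of change in the $D$-state model are
$$\Omega_n=\frac{\rho\sum_{j,l}w_{jl}\sum_{u=1}^ne^{r(n-u+1)}L_j(u)\prod_{i=u}^nf_l(X_i)}{\sum_jp_jL_j(n+1)}.\tag{6}$$
Shiryaev's rule is $U_A=\min\{n:\Omega_n\ge A\}$. Let $\mathrm{ADD}^{\rm thr}(\alpha,\rho)$ be the infimum of its delay over all thresholds $A$ with $\mathrm{PFA}(U_A)\le\alpha$.

**Theorem 3.** *In the $D$-state model, let $\alpha\to0$ and $b/a\to\theta\in[0,\infty]$. Then*
$$\frac{\mathrm{ADD}^{\rm thr}(\alpha,\rho)}{\mathrm{ADD}^*(\alpha,\rho)}\longrightarrow(1+\theta)^2 .$$
*If $\theta>0$, then eventually $\mathrm{ADD}^{\rm thr}\ge c\,h\min(h,1/\alpha)$. If in addition $\alpha h\to0$, then*
$$\mathrm{ADD}^{\rm thr}(\alpha,\rho)\sim\frac{K_1}2\log^2\frac1{\alpha\rho}.$$

*Proof.* See Appendix D.

**Remark 3.** Informally, when the data look like state $k$, the odds of an early change are about $\rho Z_ke^{rn}$. A threshold treats these odds like those of a recent change. Waiting resolves doubt about a recent change quickly, but it gives almost no further information about the first few samples. The test $T^*$ therefore stops by the time $Z_ke^{rn}$ reaches about $\lambda$, when the odds of an early change are only about $\rho\lambda$.

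## IV. Example and Discussion

Take $f_0=\mathcal N(0,1)$ and $f_1=\mathcal N(1,1)$, the 0 dB case simulated in [1]. Then $K_0=K_1=2$. The table lists leading terms of the delay as $\alpha\to0$; these are not simulation results. The known-state entries come from [4] in the first row and from Lemma 3 in the other two.

| Regime | Achievable with known initial state | Optimal with unknown initial state | Best posterior threshold |
|---|---|---|---|
| $\rho$ fixed | $a/(r+\frac12)$ | $a/r$ | $a/r$ |
| $\rho=\alpha$ | $4a$ | $a^2$ | $4a^2$ |
| $b=a^2$ | $2b$ | $3b$ | $b^2$ |

For fixed $\rho$, thresholding is first-order optimal, in agreement with [7], but so is ignoring the observations. The loss from thresholding appears when changes are rare.

These results are consistent with the near-CUSUM delays reported in [1] for late changes. The quadratic term comes from change times up to about $a/J$, which is the transient period. For small $\rho$, that period has little prior probability but can account for most of the mean delay.

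## V. Conclusions and Future Work

For a geometric change time, we have determined the first-order minimal delay under an unknown initial state and attained it without knowledge of the distributions. For finitely many states, a recursive test is optimal up to a vanishing additive term when changes are rare and $\rho\log^3\lambda\to0$. Posterior thresholding can lose an unbounded factor.

Theorem 1(ii) is pointwise in the pair of distributions, so it does not settle priors that allow arbitrarily small changes. Other priors on the change time, and joint identification of the two states, are also not treated here.

## VI. Appendix

### A. Preliminaries

We repeatedly use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $y$ with probability at most $1/y$. Standard facts about first passage times and overshoots of random walks with finite nonzero mean are taken from [12].

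**Lemma 2.** *For $a\ge J$ and $\theta_1,\theta_2\ge1$,*
$$F(a-J,J)\le r^{-1}E(a-J\nu)^+\le F(a,J),\tag{7}$$
$$F(\theta_1a,J/\theta_2)\le\theta_1^2\theta_2F(a,J).\tag{8}$$
*For fixed $J$, $F(a,J)$ is within constant factors of $\min(a^2,a/\rho)$.*

*Proof.* The identity $E(a-J\nu)^+=\int_0^a(1-e^{-r\lfloor x/J\rfloor})\,dx$ gives (7). The other claims follow because $1-e^{-y}$ is concave, vanishes at zero and is comparable to $\min(y,1)$. ∎

The density of $P_m^{f,g}$ with respect to $P_g$, on the whole sequence, is $e^{\Lambda_m}$, where $\Lambda_m=\sum_{i<m}\log(f/g)(X_i)$. By the strong law, $\sup_m[\Lambda_m-(1+\varepsilon)Jm]$ is finite $P_f$-almost surely. Hence, for fixed $\varepsilon>0$ and $x\to\infty$,
$$P_m^{f,g}(B)\le o(1)+e^{\varepsilon x+(1+\varepsilon)Jm}P_g(B),\tag{9}$$
uniformly in $m$ and in the event $B$.

The next lemma is the standard bound for parallel CUSUM tests [13].

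**Lemma 3.** *For $x\ge1$, let $\tau$ be the first $n$ such that $\sum_{i=m}^n\log(f_l/f_k)(X_i)\ge x$ for some $m\le n$ and $l\ne k$. Then $E_ke^{-r\tau}\le De^{-x}/\rho$.*

*If the samples from time $m$ onward are IID from $f_l$, $l\neq k$, then whatever the earlier samples, the expectation of $(\tau-m)^+$ is at most $Cx$. It is also at most $(1+o(1))x/D_{KL}(f_l\|f_k)$ as $x\to\infty$.*

*Proof.* Apply Ville's inequality to each pair $(m,l)$, and use $\sum_{m\ge0}e^{-rm}=1/\rho$. The delay is bounded by the first passage time of the random walk started at $m$. ∎

Taking $x=h+\log D$ gives the bound in Remark 1. Taking $x=\ell$ gives
$$W_k(0)\le C\ell.\tag{10}$$

For $0<s<1$, let $\beta_s=\max_{j\ne k}\int f_j^sf_k^{1-s}<1$. Subadditivity of $y^s$ gives
$$E_k\big(Z_k-Z_k(n)\big)^s\le C\beta_s^{\,n}/(1-\beta_s),\qquad n\ge0.\tag{11}$$
Since $1+\log y\le y^{1-s}/(1-s)$ for $y\ge1$, we also have
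$$\psi(z)\le\lambda^{1-s}z^s/(1-s).\tag{12}$$
Convexity in $s$ gives $1-\beta_s\ge2(1-s)(1-\beta)$ for $s\ge1/2$. Choosing $1-s=1/\log\lambda$ in (11) and (12) yields
$$\Pi(\lambda)\le C\log^2\lambda.\tag{13}$$

### B. Proof of Theorem 1

**Part (i).** Fix a small $\varepsilon>0$ and write $F=F(a,J)$. We bound separately the contributions of $\nu\le a/J$ and $\nu>a/J$.

*Early changes.* By (1), $P_g(T\le t)\le e^{rt-a}$. Put
$$t_m=r^{-1}\big[(1-2\varepsilon)a-(1+\varepsilon)Jm\big]^+,$$
which vanishes for $m>a/J$. When $t_m>0$, (9) with $x=a$ gives
$$P_m^{f,g}(T\le t_m)\le o(1)+e^{-\varepsilon a}=o(1).$$
The expected delay given $\nu=m$ is therefore at least $(1-o(1))t_m-m$.

By (7) and (8), $Et_\nu\ge(1-O(\varepsilon))F$ for large $a$. Also,
$$E[\nu;\nu\le a/J]\le\min(\rho a^2/J^2,\,1/\rho)=O(F/a).$$
So early changes contribute at least $(1-O(\varepsilon)-o(1))F$.

*Late changes.* If $b<a$, Lemma 2 gives $b=O(F/a)$, and nothing more is needed. Suppose $b\ge a$, so that $P(\nu\le a/J)\le\rho a/J\to0$. We use the usual change of measure argument [4], [14].

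Put $t=\lfloor(1-2\varepsilon)b/I\rfloor$. By the law of large numbers, the log-likelihood ratio of the first $t$ post-change samples exceeds $(1-\varepsilon)b$ with probability $o(1)$. Hence
$$P(\nu\le T<\nu+t)\le o(1)+e^{(1-\varepsilon)b}\sum_m\rho\,P_f(m\le T<m+t)\le o(1)+\rho^\varepsilon t=o(1).$$
Since $P(T<\nu)\le\alpha$, it follows that $P(T-\nu\ge t,\ \nu>a/J)\to1$. Late changes thus contribute at least $(1-o(1))t$. Add the two contributions and let $\varepsilon\downarrow0$.

**Part (ii).** The test runs CUSUMs on bounded scores that are validated on a block of data. Related devices appear in [15], [16]. The backward scan and the deadline below are what handle early changes.

*Scores.* Enumerate as $\phi_1,\phi_2,\dots$ the rational-valued simple functions on a countable algebra generating the Borel sets. For each $I_1<I$, some $\phi_i$ satisfies
$$E_fe^{\phi_i}<1,\qquad E_g\phi_i>I_1.\tag{14}$$
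This is the Donsker–Varadhan formula. To obtain it, truncate $\log(g/f)$, subtract a constant to make the first inequality strict, and approximate in $L^1(f+g)$ by uniformly bounded members of the list.

Let $\Phi$ consist of those $\phi_i$ with $i\le a$ and $\sup e^{\phi_i}\le a^{1/20}$. In this part of the proof, put
$$\delta=a^{-1/20},\qquad M=\lceil2a^{1/5}h\rceil,\qquad a'=a+3\log a .$$
A block of $M$ samples *certifies* $\phi\in\Phi$ if its empirical mean of $e^\phi$ is at most $1-\delta$. An IID block is *good* if all these empirical means are within $\delta$ of their expectations. By Hoeffding's inequality, a block fails to be good with probability at most $2ae^{-4h}\le e^{-3h}$. A good block certifies only scores with $Ee^\phi\le1$, and it certifies every score in $\Phi$ with $Ee^\phi\le1-2\delta$.

*The test.* Use the blocks $X_0,\dots,X_{M-1}$ and $X_M,\dots,X_{2M-1}$. Let $T=\min(T_1,T_2,T_3)$, defined as follows.

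- $T_1$ is the first $n$ such that $\sum_{i=m}^n\phi(X_i)\ge h+2\log a$ for some $M\le m\le n$ and some $\phi$ certified by the first block.
- $T_2=2M+\lceil(a'-Y)^+/r\rceil$. Here $Y$ is the maximum of $0$ and the sums $\sum_{i<m}\phi(X_i)$, over $m\le M$ and over $\phi$ certified by the second block.
- $T_3=\lceil a'/r\rceil$.

*False alarms.* Consider any IID law. Given a good first block, apply Ville's inequality to each $(m,\phi)$. This gives
$$Ee^{-rT_1}\le e^{-3h}+\rho^{-1}a\,e^{-h}a^{-2}=e^{-3h}+\alpha/a .$$
The second block is independent of the first. Given a good second block, Ville's inequality gives $P(Y>y)\le ae^{-y}$ for $y>0$. Therefore
$$Ee^{-rT_2}\le e^{-3h}+e^{-a'}(1+aa')=O(\alpha/a).$$
Also $e^{-rT_3}\le\alpha/a^3$. Thus $Ee^{-rT}\le\alpha$ once $a$ exceeds an absolute constant. For smaller $a$, use $T=\lceil a/r\rceil$.

*Delay.* If $\rho\ge a^{-1/2}$, then $F\ge a/r-J/r^2=(1-o(1))a/r$, so $T\le T_3\le(1+o(1))F$.

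Now suppose $\rho<a^{-1/2}$, so that $\Delta\ge c(b+a^{3/2})$. Fix $0<I_1<I$ and $0<J_1<J$. Choose $\phi$ as in (14). Exchanging $f$ and $g$, choose a score $\chi$ with $E_ge^\chi<1$ and $E_f\chi>J_1$. For large $a$, every good $f$-block certifies $\phi$ and every good $g$-block certifies $\chi$.

If $\nu>M$ the first block is IID from $f$, and if $\nu\le M$ the second block is IID from $g$. The event that this block is not good adds at most $e^{-3h}T_3=o(1)$ to the delay.

For $\nu>M$, Wald's identity bounds the remaining expected delay by
$$\frac{h+2\log a+\|\phi\|_\infty}{I_1}=\frac b{I_1}+o(\Delta).$$

For $\nu=m\le M$, a good second block gives $Y\ge\Sigma_m:=\sum_{i<m}\chi(X_i)$. The delay is then at most
$$2M+1+r^{-1}(a'-J_1m)^++r^{-1}(J_1m-\Sigma_m)^+ .$$
By (7), these change times contribute at most
$$3M\min(1,\rho M)+F(a',J_1)+\sum_mE_f(J_1m-\Sigma_m)^+ .$$
The series converges by Hoeffding's inequality. The first term is $O(a^{6/5})$ if $b\le a$, and $O(\rho b^{12/5})=O(1)$ if $b>a$. Both are $o(\Delta)$. Hence
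$$\mathrm{ADD}_{f,g}(T)\le b/I_1+F(a',J_1)+o(\Delta).$$
Use (8), and let $I_1\uparrow I$ and $J_1\uparrow J$. ∎

### C. Proof of Theorem 2

Here $M$ and $N$ are as in Section II-C.

**Step 1: bounds on $W_k$.** The function $W_k$ is concave and nondecreasing. Imposing a deadline cannot increase the delay, and it adds at most $\lambda e^{-r\cdot\text{deadline}}$ to the false alarm cost. Hence
$$W_k(z)\le R_k(S^{\rm dl}_{k,z},z)\le W_k(0)+(1+r)\psi(z).\tag{15}$$
By (10) and (13), $E_kW_k(Z_k)\le C\ell^2$. Concavity and (15) give $W_k(z+z')-W_k(z)\le2\psi(z')$. Using (11) and (12) with $s=1/2$,
$$0\le E_kW_k(Z_k)-E_kW_k(Z_k(M))\le C\sqrt\lambda\,\beta^M\le C\rho.\tag{16}$$

**Step 2: lower bound for every test.** Given a test $T$, put $S=(T-M)^+$. Conditionally on the first block, $S$ is a stopping time for $X_M,X_{M+1},\dots$. We bound three parts of the risk.

First, $T\le M+S$ gives $\mathrm{PFA}_k(T)\ge e^{-rM}E_ke^{-rS}$.

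Second, given $\nu>M$ and initial state $k$, the first block has its $P_k$ law. Independently of it, the shifted sequence follows the known-state model with change time $\nu-M$. These change times contribute $e^{-rM}\sum_kp_kE_k[\mathrm{ADD}_k(S)]$, where the inner delay is computed with the first block held fixed.

Third, for $m\le M$ we have $(T-m)^+\ge S$ and $P(\nu=m)\ge\rho e^{-rM}$. We now group changes by their *final* state and change measure to $P_k$:
$$\sum_jw_{jk}\sum_{m\le M}E_m^{f_j,f_k}S=p_kE_k[Z_k(M)\,S].\tag{17}$$

Adding the three parts and using $\rho\le r$ gives
$$R(T)\ge\frac\rho r\,e^{-rM}\sum_kp_kE_kW_k(Z_k(M)).$$
The prefactor is at least $1-C\rho\ell$. By Step 1,
$$V\ge\sum_kp_kE_kW_k(Z_k)-C\rho\ell^3.\tag{18}$$

**Step 3: upper bound for the proposed tests.** Let $T$ be the test of Section II-C, built from $S_{k,z}=S^*_{k,z}$ or $S^{\rm dl}_{k,z}$. The Bhattacharyya bound shows that an IID block is misclassified with probability at most $D\beta^M\le e^{-4\ell}$.

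Under $P_k$, if both blocks are classified correctly, then $T\ge\min(N,S^k)$. Hence
$$\lambda\,\mathrm{PFA}_k(T)\le\lambda E_ke^{-rS^k}+2\lambda e^{-4\ell}+\lambda e^{-rN}\le\lambda E_ke^{-rS^k}+C\rho .$$

For the delay, let $k$ be the initial state if $\nu>M$ and the final state if $\nu\le M$. In these two cases the first or the second block, respectively, is IID from $f_k$. Its misclassification adds at most $Ne^{-4\ell}\le C\rho$ to the expected delay. Otherwise $T\le\max(2M,M+S^k)$, so
$$(T-\nu)^+\le2M\,\mathbf 1\{\nu\le2M\}+\big(M+S^k-\max(\nu,M)\big)^+ .$$
The first term has mean at most $4\rho M^2$. On $\{\nu>M\}$ the second is the known-state delay of $S^k$. On $\{\nu\le M\}$ it equals $S^k$, and we use (17) with $P(\nu=m)\le r$. Altogether,
$$R(T)\le\sum_kp_kE_k\Big[R_k(S_{k,z},z)\big|_{z=Z_k(M)}\Big]+C\rho\ell^2.\tag{19}$$
For $S^*$, (18), (19) and the monotonicity of $W_k$ prove part (i). For $S^{\rm dl}$, (13), (15) and (19) give
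$$V\le R(T^{\rm dl})\le V^\circ+\Pi(\lambda)+C\rho\ell^2.\tag{20}$$

**Step 4: the two costs are almost additive.** We claim that
$$W_k(z)\ge W_k(0)+\psi(z)-C\ell(z/\lambda)^{1/3}-C\rho\ell^2.\tag{21}$$
This is trivial for $z=0$. For $z>\lambda e^{-2}$ it follows from $W_k(z)\ge\psi(z)$ and (10). In the remaining case put
$$s_0=\tfrac12\log(\lambda/z)\ge1,\qquad \eta=(1+s_0)e^{-s_0}\le C(z/\lambda)^{1/3}.$$
For $s\ge0$ and $y=2s_0-s$,
$$\lambda e^{-s}+zs-\psi(z)=z(e^y-1-y)\ge(1-\eta)\lambda e^{-s}\,\mathbf 1\{s\le s_0\},$$
because $(1+y)e^{-y}$ decreases for $y\ge0$. So every $S$ with $R_k(S,z)<\infty$ satisfies
$$R_k(S,z)-\psi(z)\ge(1-\eta)G,\qquad G:=\mathrm{ADD}_k(S)+\lambda E_k[e^{-rS};\,rS\le s_0].\tag{22}$$

We now convert $S$ into a good test for the known-state problem. All probabilities are conditional on initial state $k$. At least $1/(2r)$ integers $n\ge0$ satisfy $s_0-1\le rn\le s_0$. By (1), one of them has
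$$P(\nu\le n<S)\le2r\,\mathrm{ADD}_k(S).$$
Let $S'=S$ if $S\le n$. Otherwise run the test of Lemma 3, with $x=\ell$, on the samples from time $n+1$ onward.

The second branch adds at most $De^{-rn}$ to the false alarm cost. On $\{S>n\}$, the delay accumulated up to time $n+1$ is at most $(S-\nu)^+$, and the further expected delay is at most $C\ell$. Since $P(S>n)\le e^{-rn}+P(\nu\le n<S)$,
$$W_k(0)\le R_k(S',0)\le(1+C\ell r)\,G+C\ell e^{-s_0}.$$
With (10), this gives $G\ge W_k(0)-C\ell e^{-s_0}-C\rho\ell^2$. Substituting in (22) and using (10) again proves (21).

By (11), $E_kZ_k^{1/3}<\infty$. Average (21) over $z=Z_k$ and combine with (18) and (20). This proves part (ii).

**Step 5: growth of $\Pi$.** Take $\rho=1/\lambda$ and let $\lambda\to\infty$. Part (ii) and (10) give $\Pi(\lambda)=V+O(\log\lambda)$. By (5),
$$V\le\mathrm{ADD}^*(1/\lambda,\rho)+1\sim\tfrac12K_1\log^2\lambda .$$
Any test with risk at most $V+1$ therefore has $\mathrm{PFA}\le C\lambda^{-1}\log^2\lambda$. Applying (5) at this level gives $V\ge(1-o(1))\frac12K_1\log^2\lambda$. ∎

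### D. Proof of Theorem 3

**Step 1: upper bound.** On $\{n<U_A\}$, the posterior probability of $\{\nu\le n\}$ is at most $A$ times that of $\{\nu>n\}$. For any test $S$, (1) therefore gives
$$\mathrm{ADD}(U_A)\le\mathrm{ADD}(S)+A\sum_nP(S\le n<\nu)=\mathrm{ADD}(S)+\frac A\rho\,\mathrm{PFA}(S).$$
The threshold $A=1/\alpha$ is feasible, since $\mathrm{PFA}(U_A)\le1/(1+A)$. Hence
$$\mathrm{ADD}^{\rm thr}(\alpha,\rho)\le\mathrm{ADD}^*(\alpha\rho,\rho)+1.\tag{23}$$
If $\theta=0$, Corollary 1 and (8) finish the proof.

From now on $\theta>0$, so $h=O(b)$ and $\rho h\to0$. By (5), the right side of (23) is asymptotic to $K_1h^2/2$.

**Step 2: feasible thresholds are of order at least $1/\alpha$.** We show that $A=c_1/\alpha$ is infeasible for a small constant $c_1$ and all small $\alpha$. Fix $(j,l)$ with $w_{jl}>0$ and work under $P_j$. Put
$$n_1=\lfloor1/r\rfloor\ge e^b/4,\qquad x=\log\frac A{\rho w_{jl}} .$$
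Then $x\to\infty$ and $x=O(b)$.

Outside an event of probability $C\beta^{n_1/2}=o(\alpha)$, state $j$ has the largest likelihood at all times from $n_1/2$ onward. The denominator of (6) is then at most $L_j(n+1)$. So $\Omega_n\ge A$ whenever $\sum_{i=u}^n\log(f_l/f_j)(X_i)\ge x$ for some $n_1/2\le u\le n$.

Starting at sample $\lceil n_1/2\rceil$, divide the sequence into IID cycles. A cycle ends when its sum of log-likelihood ratios first leaves $(0,x)$. Its mean length is at most $\mu$, the finite mean time for this negative-drift walk to become nonpositive. Call a cycle *successful* if it ends at or above $x$ within $n_1/4$ steps, and let $q$ be the probability of success. Ville's inequality gives $q\le e^{-x}$.

Under $P_l$, the walk stays positive forever with some probability $q_0>0$. Its overshoots are tight, and it crosses $x$ within $n_1/4$ steps with probability tending to one. A change of measure therefore gives $q\ge\frac12q_0e^{-x-B}$, for a constant $B$ independent of $c_1$.

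Let $n_2=\lfloor n_1/(16\mu)\rfloor$, so that $n_2q=O(\alpha)$. For $i\le n_2$, the first $i-1$ cycles are unsuccessful and have total length at most $n_1/4$ with probability at least $1-n_2q-\frac14\ge\frac12$. Summing over the index of the first success gives
$$P_j(U_A\le n_1)\ge n_2q/2-o(\alpha)\ge c_2\alpha/c_1,$$
where $c_2>0$ does not depend on $c_1$. Thus $\mathrm{PFA}(U_A)\ge p_je^{-1}c_2\alpha/c_1>\alpha$ for small $c_1$.

Since $U_A$ increases with $A$, every feasible threshold exceeds $c_1/\alpha$. It now suffices to bound the delay at $A=c_1/\alpha$.

**Step 3: response to an early change.** Fix $(j,k)$ with $w_{jk}>0$, put $J=D_{KL}(f_j\|f_k)$, and fix $0<\varepsilon<1/3$. We prove that, uniformly over $m\geq1$ and $t$ with
$$0\le rt\le(1-3\varepsilon)h-(1+3\varepsilon)Jm,\tag{24}$$
we have
$$P_m^{f_j,f_k}(U_A\le t)\le o(1)+C_1\alpha rt.\tag{25}$$

Write $\Lambda^l_{u,n}=\prod_{i=u}^n(f_l/f_k)(X_i)$. Bounding the denominator of (6) below by $p_kL_k(n+1)$ gives
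$$\Omega_n\le\frac\rho{p_k}\big(e^{rn}H+G_n\big),$$
where
$$G_n=\sum_{l\ne k}\sum_{u=m}^ne^{r(n-u+1)}\Lambda^l_{u,n},\qquad H=\sum\frac{L_i(u)}{L_k(u)}\,\sup_{n\ge u}\Lambda^l_{u,n}.$$
The last sum runs over all $(i,l,u)$ with $i\ne l$, $u\ge1$, and either $i\ne k$ or $u<m$. Hence $U_A\le t$ requires $H\ge ce^{h-rt}$ or $\max_{n\le t}G_n\ge ce^h$.

*The term $H$.* Put $s=1-\varepsilon$. Under $P_k$, the two factors in each summand are independent, and Ville's inequality gives $E_k(\sup_n\Lambda^l_{u,n})^s\le1/\varepsilon$. For $i\ne k$, the first factor has $s$th moment at most $\beta_s^u$. Since $m\le h/J$, subadditivity gives $E_kH^s\le C_\varepsilon h$. By Markov's inequality and (9) with $x=h$,
$$P_m^{f_j,f_k}(H\ge ce^{h-rt})\le o(1)+C_\varepsilon h\,e^{\varepsilon h+(1+\varepsilon)Jm-(1-\varepsilon)(h-rt)} .$$
By (24), the exponent is at most $-\varepsilon h$. So this probability is $o(1)$.

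*The term $G_n$.* It involves only post-change samples, which are IID from $f_k$. Split its summands according to their age $v=n-u+1$.

The summands with $v\le1/r$ total at most $e\sum_{l\ne k}\sum_{u=m}^n\Lambda^l_{u,n}$. This is a nonnegative submartingale with mean at most $eDn$. By Doob's inequality, it exceeds $ce^h/2$ by time $t$ with probability at most $Cte^{-h}\le C_1\alpha rt$.

Now add all summands with $v>1/r$, over all $n\le t$. The square root of this total has mean at most
$$Dt\sum_{v>1/r}(\beta e^{r/2})^v .$$
This tends to zero, because $t\le h/r=O(be^b)$ and $1/r\ge e^b/2$. The total is therefore less than $1$ with probability $1-o(1)$. This proves (25).

**Step 4: conclusion.** Suppose first that $\alpha h\to0$. For each $m$, take the largest $t$ allowed by (24), when there is one. By (25), the expected delay given $\nu=m$ is at least $(1-o(1))t-m$.

Average over $\nu$ using (7), and note that $E[\nu;\nu\le h/J]=O(\rho h^2)\to0$. The pair $(j,k)$ has delay at least $(1-O(\varepsilon)-o(1))h^2/(2J)$. Summing with weights $w_{jk}$ and letting $\varepsilon\downarrow0$ matches the upper bound of Step 1. Thus $\mathrm{ADD}^{\rm thr}\sim K_1h^2/2$.

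Without assuming $\alpha h\to0$, take $\varepsilon=1/12$, $m\le h/(5J)$ and
$$rt=\min\{h/2,\ 1/(4C_1\alpha)\}.$$
Then (24) holds. Eventually the probability in (25) is at most $1/2$, and $m\le t/2$. Since $P(\nu\le h/(5J))\ge c\rho h$, we obtain $\mathrm{ADD}^{\rm thr}\ge c\,h\min(h,1/\alpha)$.

If $0<\theta<\infty$, then $\alpha h\to0$ and $\mathrm{ADD}^*\sim K_1a^2/2$, so the ratio tends to $(1+\theta)^2$. If $\theta=\infty$, then $\mathrm{ADD}^*=O(b+a^2)$, and $b\min(b,1/\alpha)/(b+a^2)\to\infty$. ∎
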